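\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\lea}{\stackrel{+}{<}}

\begin{document}

\title{A Direct Sum Theorem for Quantum Kolmogorov Complexity
Modulo Classical Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unentangled pure quantum states can be much cheaper to describe
together than one by one. We show that, up to a constant factor, the
saving is accounted for by classical information. Suppose that a
program of fewer than $k$ qubits produces a tensor product of $m$ pure
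states to every prescribed precision. Then a classical program of
$O(m(k+\log m)\log(m/\epsilon))$ bits reduces these states, with total
error $\epsilon$, to $m$ separate registers of at most $8k$ qubits in
all. This holds for every individual tuple, whatever the lengths of the
states. For $m$ copies of one state we obtain a trade-off between bits
and qubits, and for fixed error a lower bound that matches it within a
constant factor unless the classical budget is very small. The cost of
$m$ identical approximate copies of any pure state is thereby determined
within a factor $O(\log m)$, for fixed error and up to a fourfold change
in that error. For programs that attain only fidelity $1/2$, and large
$m$, we prove a weaker, quadratic bound. The main tool is a covering
theorem: the product vectors in a subspace lie close to few product
subspaces of polynomially related dimension.
\end{abstract}

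\begin{IEEEkeywords}
Algorithmic information theory, quantum; direct sum theorem;
Kolmogorov complexity, quantum; product states; quantum cloning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{lassical} information can be shared: a single program
serves for any number of copies of a string. Quantum information cannot
be cloned \cite{WZ82}, and one expects that it cannot be shared either.
Quantum Kolmogorov complexity \cite{Vi01,BDL01,Ga01} lets us ask whether
this is so for {\em individual} states. Vit\'anyi \cite{Vi01} proposed
the complexity of the tensor powers of a pure state as a measure of its
clonability. For the worst $n$-qubit state, the complexity of $m$ copies
has the order of $\log\binom{m+2^n-1}{m}$ under the definitions of all
three papers. This leaves open which states are cheap to copy, and why.

When is a product $x_1\otimes\cdots\otimes x_m$ of pure states cheaper
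than its factors taken separately? Two reasons are familiar:
\begin{enumerate}
\item The factors depend on a common classical string.
\item Some factors are equal, so the product lies in a symmetric
subspace.
\end{enumerate}
But every simply described subspace of dimension $2^k$ gives programs of
about $k$ qubits to all the product vectors in it, and these can form a
complicated algebraic variety. Conceivably, on some such variety each of
the $m$ factors carries nearly $k$ qubits that no short classical string
can replace. We show that this does not happen.

{\bf Direct Sum:}
We measure the product by its qubit complexity $KQ$, in the standard
version of \cite{BDL01}, where one program must reach every prescribed
precision. Let this complexity be $k-1$. Theorem~\ref{theo.sum} gives a
classical program of $O(m(k+\log m)\log(m/\epsilon))$ bits that names
subspaces $E_1,\ldots,E_m$ with
\[
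 \sum_{i=1}^m\lceil\log\dim E_i\rceil\le 8k ,
\]
such that all but $\epsilon$ of the weight of the product lies in
$E_1\otimes\cdots\otimes E_m$. Once this program is known, each state
can be stored in a register of its own. Storing them separately without
it may take about $mk$ qubits. In general the program is far too short
to write the states down, since a generic $q$-qubit state needs order
$2^q$ bits at constant fidelity. Its length can be lowered to
$O(k\log m\log(m/\epsilon))$ at the price of a factor $O(\log m)$ in the
number of qubits.

{\bf Multiple Copies:}
Let all factors equal $x$, let $m=L^d$, and fix the error. Then $O(dLk)$
bits reduce $x$ to $O(dk/m)$ qubits (Theorem~\ref{theo.mult}). The case
$d=1$ is a no-cloning bound for every individual state: each copy costs
a constant fraction of the qubits that $O(mk)$ classical bits cannot
remove. For $L\ge d$ the trade-off is optimal within a constant factor
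(Theorem~\ref{theo.lower}). The case $L=2$ expresses the cost of $m$
identical approximate copies, within a factor $O(\log m)$ and a fourfold
change of error, by a formula that refers to a single copy
(Corollary~\ref{cor.single}).

We do not know whether these linear bounds survive when the joint
program need only reach fidelity $1/2$. In that setting we prove, for
fixed error and large $m$, that $O(mk)$ bits reduce some factor to
$O((1+k/m)^2)$ qubits (Theorem~\ref{theo.bounded}).

{\bf Two-Part Codes:}
The complexity of \cite{Vi01} charges for a classical program that
computes an approximation $z$ to the target $x$, and adds the penalty
$-\log|\ip{z}{x}|^2$. Approximations of exponentially small fidelity are
thus admitted, and our proof runs on them. Such an approximation of one
factor suffices to split that factor off from the others, and the loss
is its penalty. A whole product has a {\em product} approximation with
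penalty at most $k$, so the losses of the factors add up to $k$ rather
than $mk$. Invertible linear maps on the factors preserve the
hypothesis, and this lets us turn poor approximations into arbitrarily
good ones.

{\bf Related Work:}
The lower bounds for multiple copies in \cite{Vi01,BDL01,Ga01} assert
that hard states exist. An upper bound for every state is in
\cite{BDL01}, and Epstein \cite{Ep18} studies cloning through
algorithmic mutual information. Hayden, Jozsa, and Winter \cite{HJW02}
determine the trade-off between bits and qubits for a memoryless source.
There the signals are independent, whereas our factors may depend on one
another in any way.

The closest geometric result is due to Diakonikolas and Kane
\cite{DK20}. They cover the near-zeros, in the unit ball, of a
codimension-$D$ space of real forms of degree $m$ by
$(2mD/\epsilon)^{O(m^2D^{1/m})}$ balls of radius $\epsilon$. This is a
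purely classical description, of length exponential in $(\log D)/m$.
For fixed $m$ and $\epsilon$, we cover the zeros on the unit sphere by
neighborhoods of polynomially many {\em subspaces} of dimension
$O(D^{2/m})$, and we also treat unequal factors. Unlike \cite{DK20}, we
give no bound on the running time.

Several ingredients are borrowed. Lemma~\ref{lem.code} is the Welch
bound \cite{We74}, and our cost function is Datta's max-relative entropy
\cite{Da09}. The splitting step is modeled on the Kolmogorov--Levin
proof of symmetry of information \cite{LV}. Conditioning on one
subsystem after another under a bounded potential is the idea of
correlation rounding \cite{RT12,BH13}. The counting in
Claim~\ref{claim.list} uses sequential decoding, as in \cite{Se11}.

\section{Machine Model and Descriptions}

Logarithms are binary, and $\lea$ means $\le$ up to an additive
constant. Hilbert spaces are complex and finite-dimensional. We write
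$x$ for $\ket{x}$, $x^\dagger$ for its adjoint, and $P_E$ for the
orthogonal projection on a subspace $E$. The {\em fidelity} of $\rho$
with a unit vector $x$ is $x^\dagger\rho x$. In statements about
complexity, $x_1,\ldots,x_m$ are pure states of $n$ qubits, $m\ge2$, and
all programs receive $n$ and $m$ for free. The error $\epsilon$ is one
of $\frac12,\frac14,\frac18,\ldots$.

\begin{definition}
The reference quantum Turing machine receives a program of $\ell$ qubits
and an integer $s\ge2$. The {\em qubit complexity} $KQ(\psi)$ is the
least $\ell$ such that a single program yields, for every $s$, an output
of fidelity at least $1-1/s$ with $\psi$.
\end{definition}

This is the complexity of \cite{BDL01}, in the notation of \cite{Vi01}.
Its invariance was established by M\"uller \cite{Mu08}. We use only two
standard properties of the machine.

{\bf (Q1)} Fix $\ell$, $s$, and the output length. The part of the
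computation that has halted by time $t$ is a completely positive,
trace-nonincreasing map $\Psi_t$ on the $\ell$-qubit programs. It is
computable uniformly in all parameters, and $\Psi_{t+1}-\Psi_t$ is
completely positive. The output is given by $\Psi=\lim_t\Psi_t$; see
\cite[Section 3.3.2]{Ga01}.

{\bf (Q2)} If a self-delimiting classical program $p$, of length $l(p)$,
prints the matrix of an isometry defined on $q$ qubits, then every unit
vector $\psi$ in its range has $KQ(\psi)\lea l(p)+q$.

\begin{definition}\label{def.sep}
A {\em separate description} of a tuple of pure states $(x_i)$ is a
self-delimiting classical program $p$ that prints, for every $i$, an
orthonormal basis with algebraic entries of a nonzero subspace $E_i$.
It has $l(p)$ {\em bits} and $\sum_i\lceil\log\dim E_i\rceil$
{\em qubits}. Its {\em error} is
\[
 1-\prod_i\|P_{E_i}x_i\|^2 .
\]
The tuple may consist of a single state.
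\end{definition}

The $i$th register holds the coordinates of the normalized projection of
$x_i$ on $E_i$, and is decoded with the help of $p$ alone. The decoded
product has fidelity one minus the error with the original product.

\begin{example}
Let every $x_i$ be the same incompressible $n$-bit string $w$. The
product has $KQ\lea n$. At most $2\dim E_i$ strings have half their
weight in $E_i$. So a separate description with $b$ bits and error at
most $\frac12$ has at least $m(n-b-O(\log m))$ qubits, while $n+O(1)$
bits leave no qubits at all. Hence the classical part is indispensable.

So is the absence of entanglement. The state
$2^{-n/2}\sum_w\ket{w}^{\otimes m}$ has $KQ=O(1)$, but it has half its
weight in $E_1\otimes\cdots\otimes E_m$ only if every $E_i$ has
dimension at least $2^{n-1}$.
\end{example}

\section{Product Vectors in a Subspace}

This section is linear algebra. Throughout, $k\ge1$ is an integer. The
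{\em normalized image} of a set $V$ of unit vectors under an invertible
operator $T$ is $\{Ty/\|Ty\|:y\in V\}$. Its span has the same dimension
as the span of $V$.

\subsection{Two-Part Codes}

The upper bound $2n$ of \cite{Vi01} comes from approximating a state by
a basis vector. We need approximations that are taken from the set being
described, so that they inherit its product form.

\begin{lemma}\label{lem.code}
Let $V$ be a nonempty set of unit vectors whose span has dimension at
most $2^{k-1}$. There is a {\em codebook} $Z\subseteq V$ with $|Z|<2^k$
such that every $\psi\in V$ has $|\ip{z}{\psi}|^2\ge2^{-k}$ for some
$z\in Z$.
\end{lemma}

\begin{IEEEproof}
Suppose $M\ge1$ members of $V$ have pairwise fidelities below $2^{-k}$.
Their Gram matrix $G$ has trace $M$ and rank at most $2^{k-1}$. By the
Cauchy--Schwarz inequality,
\[
 M^2 2^{1-k}\le\Tr G^2<M+M^2 2^{-k}.
\]
Thus $M<2^k$. Take for $Z$ a maximal set of this kind.
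\end{IEEEproof}

We fix one codebook for every such set.

\subsection{Splitting}

Call a density matrix {\em faithful} if it is positive definite. For a
faithful $\sigma$ and a unit vector $x$, define the {\em cost}
\[
 h(x,\sigma)=\log (x^\dagger\sigma^{-1}x)\ \ge0 .
\]
Conjugating by $\sigma^{-1/2}$ shows that
\begin{equation}\label{eq.dom}
 h(x,\sigma)\le c\quad\Longleftrightarrow\quad
 xx^\dagger\le2^c\sigma .
\end{equation}

Let $\sigma$ be faithful on ${\cal A}\otimes{\cal B}$, with marginal
$\rho$ on ${\cal A}$. For unit vectors $u,z\in{\cal A}$ put
\begin{align*}
 \hat u&=\rho^{-1/2}u/\|\rho^{-1/2}u\|,\\
 \sigma_z&=(z^\dagger\rho^{-1/2}\otimes I)\,\sigma\,
 (\rho^{-1/2}z\otimes I).
\end{align*}
The operator $\sigma_z$ is positive definite with trace $z^\dagger z=1$,
so it is a faithful density matrix on ${\cal B}$. It does not depend on
the phase of $z$.

\begin{lemma}[Splitting]\label{lem.split}
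For all unit vectors $u,z\in{\cal A}$ and $v\in{\cal B}$,
\[
 h(u,\rho)+h(v,\sigma_z)\le
 h(u\otimes v,\sigma)-\log|\ip{z}{\hat u}|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $C=z^\dagger\rho^{-1/2}\otimes I$. Then
$C\sigma C^\dagger=\sigma_z$ and
$C(u\otimes v)=2^{h(u,\rho)/2}\ip{z}{\hat u}\,v$. Apply (\ref{eq.dom})
to $u\otimes v$ and conjugate by $C$:
\[
 2^{h(u,\rho)}|\ip{z}{\hat u}|^2\,vv^\dagger
 \le2^{h(u\otimes v,\sigma)}\sigma_z .
\]
Now apply (\ref{eq.dom}) to $v$.
\end{IEEEproof}

\begin{remark}
For diagonal $\sigma$, basis vectors $u,v$, and $z=u$, the lemma is the
chain rule for probabilities. Vit\'anyi \cite{Vi01} points out that the
classical lower bound on the complexity of a pair relies on testing
equality, and asks whether an approximate rule could do. In the lemma
$z$ may be very far from $\hat u$, and what we pay is the penalty term
of his definition.
\end{remark}

\subsection{Domination by Product States}

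\begin{theorem}[Domination]\label{theo.dom}
Let $V$ be a nonempty set of products $x_1\otimes\cdots\otimes x_m$ of
unit vectors, $m\ge2$, whose span has dimension at most $2^{k-1}$.
Choose one of
\begin{align*}
 \mbox{\rm(a)}\quad &b=m(k+\log m), & r&=4k;\\
 \mbox{\rm(b)}\quad &b=k\lceil\log m\rceil, &
 r&=k(1+\lceil\log m\rceil).
\end{align*}
There is a family of at most $2^b$ tuples $(\rho_1,\ldots,\rho_m)$ of
faithful density matrices such that every member of $V$ satisfies
$\sum_i h(x_i,\rho_i)\le r$ for one of the tuples.

{\rm(c)} Suppose that $V$ consists of powers $x^{\otimes m}$. For
integers $L\ge2$ and $d\ge1$ with $L^d\le m$, put
\[
 b=d(L-1)k,\qquad r=(d+1)k/L^d .
\]
There is a family of at most $2^b$ faithful density matrices such that
every $x^{\otimes m}\in V$ satisfies $h(x,\rho)\le r$ for one $\rho$ in
the family.
\end{theorem}

\begin{IEEEproof}
Let $P$ be the projection on the span of $V$, and put
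\[
 \sigma^0=\frac12\left(\frac{P}{\Tr P}+\frac{I}{\Tr I}\right).
\]
Every $\psi\in V$ has $\psi\psi^\dagger\le P\le2^k\sigma^0$, so
$h(\psi,\sigma^0)\le k$. In each case we give a procedure that starts
from $\sigma^0$ and makes some recorded choices depending on $\psi$. Its
output is determined by $V$ and the record. The family consists of all
its outputs.

(a) We maintain a set $R$ of indices and a faithful $\sigma$ on the
factors in $R$. Initially $R=\{1,\ldots,m\}$ and $\sigma=\sigma^0$.
Write
\[
 \Phi=h\Bigl(\bigotimes_{i\in R}x_i,\sigma\Bigr).
\]
For $i\in R$ let $\rho_i$ be the marginal of $\sigma$ on factor $i$, let
$h_i=h(x_i,\rho_i)$, and let $\hat x_i$ be $\rho_i^{-1/2}x_i$
normalized.

If $\sum_{i\in R}h_i\le2k$, output $\rho_i$ for all $i\in R$ and stop.
Otherwise, form the normalized image of $V$ under the operator that acts
as $\rho_i^{-1/2}$ on each factor in $R$ and as the identity on the
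others. This image consists of product vectors, and is determined by
$V$, $R$, and $\sigma$. Its codebook contains a vector
$z=z_1\otimes\cdots\otimes z_m$ that has fidelity at least $2^{-k}$ with
the image of $\psi$. Fidelities of factors multiply and are at most one.
Therefore the penalties $f_i=-\log|\ip{z_i}{\hat x_i}|^2$ satisfy
\[
 \sum_{i\in R}f_i\le k<\frac12\sum_{i\in R}h_i .
\]
Choose $i\in R$ with $f_i<h_i/2$, record $(i,z)$, and output $\rho_i$.
Remove $i$ from $R$, replace $\sigma$ by $\sigma_{z_i}$, and repeat.

By Lemma~\ref{lem.split}, removing $i$ lowers $\Phi$ by at least
$h_i-f_i>h_i/2$. Since $\Phi$ starts at most at $k$ and is nonnegative,
the removed factors have total cost at most $2k$. When $|R|=1$ the
remaining cost is $\Phi\le k$, so the procedure stops by then. The
factors remaining at the stop cost at most $2k$, and the total is at
most $4k$. The number of records is at most
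\[
 \sum_{j=0}^{m-1}(m2^k-1)^j\le(m2^k)^m .
\]

(b) We maintain a partition of the factors into blocks, with a faithful
density matrix on each block. Initially there is one block, carrying
$\sigma^0$. Let $\Phi$ be the sum of the costs of the blocks of $\psi$.

In one round, cut every block of size at least two into halves whose
sizes differ by at most one. Let $T$ act on each first half as the
inverse square root of its marginal, and as the identity elsewhere. The
normalized image of $V$ under $T$ consists of vectors that are products
across the new blocks. So one codebook vector supplies approximations
for all the first halves, with penalties adding up to at most $k$.
Record it, and apply Lemma~\ref{lem.split} to every block that was cut.
Then $\Phi$ grows by at most $k$. After $\lceil\log m\rceil$ rounds all
blocks are single factors.

(c) If some vectors $x^{\otimes L^d}$ are linearly independent, then so
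are the corresponding $x^{\otimes m}$. Hence we may assume that $m=L^d$.

Suppose that $t$ is a power of $L$, that $Lt\le m$, and that we have
$\sigma$ with $h(x^{\otimes Lt},\sigma)=\Phi$. Put $u=x^{\otimes t}$,
and split off one copy of $u$ at a time, $L-1$ times. At each split,
with current marginal $\rho$, use the normalized image of $V$ under
$(\rho^{-1/2})^{\otimes m/t}$. It consists of $(m/t)$th tensor powers,
among them $\hat u^{\otimes m/t}$. Its codebook therefore supplies a $z$
with
\[
 -\log|\ip{z}{\hat u}|^2\le kt/m .
\]
We obtain $L$ density matrices on $t$ factors, and the costs of $u$
under them add up to at most $\Phi+(L-1)kt/m$. The best one, $\sigma'$,
satisfies
\[
 \frac{h(x^{\otimes t},\sigma')}{t}\le\frac{\Phi}{Lt}+\frac km .
\]
The $j$th of the $L$ matrices is determined by the first $j-1$ codebook
vectors. So there are at most
$\sum_{j=0}^{L-1}(2^k-1)^j\le2^{(L-1)k}$ possibilities for $\sigma'$.
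The cost per factor starts at most at $k/m$, and $d$ rounds bring us to
$t=1$.
\end{IEEEproof}

\subsection{Covering by Product Subspaces}

A vector of cost $r$ has all but $\epsilon$ of its weight on about
$2^r/\epsilon$ leading eigenvectors. Using this directly would add
$\log(m/\epsilon)$ qubits to every register. By rescaling repeatedly we
can pay for precision entirely in bits.

\begin{theorem}[Covering]\label{theo.cover}
Let $V,b,r$ be as in Theorem~\ref{theo.dom}.

In cases {\rm(a)} and {\rm(b)}, put $J=\lceil2\log(m/\epsilon)\rceil$.
There is a family of at most $2^{Jb}(m+1)^{2r}$ tuples of subspaces
$(E_1,\ldots,E_m)$, each with $\sum_i\lceil\log\dim E_i\rceil\le2r$,
such that every member of $V$ satisfies
$\prod_i\|P_{E_i}x_i\|^2\ge1-\epsilon$ for one of the tuples.

In case {\rm(c)}, put $J=\lceil2\log(1/\epsilon)\rceil$. There is a
family of at most $2^{Jb}$ subspaces $E$, each with
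$\lceil\log\dim E\rceil\le\min\{2r,r+2\}$, such that every
$x^{\otimes m}\in V$ satisfies $\|P_Ex\|^2\ge1-\epsilon$ for one of
them.
\end{theorem}

\begin{IEEEproof}
Consider (a) and (b). Start with $T_i=I$ for all $i$, and do the
following $J$ times. Apply Theorem~\ref{theo.dom} to the normalized
image of $V$ under $T_1\otimes\cdots\otimes T_m$, record a tuple
$(\rho_i)$ that serves the image of the given product, and replace
$T_i$ by $\rho_i^{-1/2}T_i$.

Each round multiplies $\|T_ix_i\|^2$ by $2^{h(y_i,\rho_i)}$, where $y_i$
is the old $T_ix_i$ normalized. At the end, therefore,
\[
 \|T_ix_i\|^2=2^{Jr_i},\qquad r_i\ge0,\qquad\sum_ir_i\le r .
\]
The operator $T_i^{-1}$ is a product of $J$ square roots of density
matrices. By the arithmetic-geometric mean inequality, the $s$ largest
eigenvalues of a density matrix have product at most $s^{-s}$. The
product of the $s$ largest singular values of an operator is the norm of
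its $s$th exterior power, and so is submultiplicative \cite{Bh97}. For
$T_i^{-1}$ it is at most $s^{-sJ/2}$. Hence the $s$th singular value of
$T_i^{-1}$ is at most $s^{-J/2}$.

Put $q_i=\lfloor2r_i\rfloor$. Let $E_i$ be spanned by the first
$2^{q_i}$ left singular vectors of $T_i^{-1}$, or be the whole space if
there are fewer. Writing $x_i=T_i^{-1}T_ix_i$, we get
\begin{equation}\label{eq.tail}
 \|(I-P_{E_i})x_i\|^2\le
 \left(\frac{2^{r_i}}{2^{q_i}+1}\right)^{J}\le2^{-J/2},
\end{equation}
because $2^{r_i}\le2^{(q_i+1)/2}$ and $2^{q_i}+1\ge2\cdot2^{q_i/2}$.
This is at most $\epsilon/m$, which gives the error bound. The tuple
$(E_i)$ is determined by the $J$ recorded choices and the numbers $q_i$.
There are at most $(m+1)^{2r}$ sequences of $m$ nonnegative integers
with sum at most $2r$.

In case (c) use a single operator $T$, acting on $V$ as $T^{\otimes m}$.
At the end $\|Tx\|^2\le2^{Jr}$. Inequality (\ref{eq.tail}) holds with
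$r$ in place of $r_i$ and with either $\lfloor2r\rfloor$ or
$\lceil r\rceil+1$ in place of $q_i$. Take the smaller of the two.
\end{IEEEproof}

\begin{remark}
Let $X$ be a set of unit vectors on which the forms of degree $m$
restrict to a space of dimension $D$. Then the powers $x^{\otimes m}$,
$x\in X$, span $D$ dimensions. Case (c), with $L=m$ and $d=1$, puts $X$
within distance $\sqrt\epsilon$ of a union of at most $(4D)^{(m-1)J}$
subspaces of dimension at most $4(4D)^{2/m}$. The ambient dimension
plays no role.
\end{remark}

\section{Separate Descriptions of Pure Quantum States}

\subsection{Computability}

The states of a given qubit complexity span a small space. Quantum
programs need not halt and may leave garbage behind, so we must show how
a classical program can find that space. Call a vector or matrix
{\em rational} if its entries have rational real and imaginary parts.

\begin{lemma}\label{lem.span}
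There is an algorithm that, given $n,m,\ell$ and a rational
$0<\gamma<1$, enumerates at most $2^\ell$ rational vectors such that
every $nm$-qubit pure state $\psi$ with $KQ(\psi)=\ell$ is within
distance $\gamma$ of their span.
\end{lemma}

\begin{IEEEproof}
Put $M=2^\ell+1$, $\lambda=(\gamma^2/M)^M$, and $\eta=\lambda/(4M)$.
Take the maps of (Q1) for an integer $s>1/\eta$. Enumerate the rational
unit vectors $\phi$ for which
$\phi^\dagger\Psi_t(\pi\pi^\dagger)\phi>1-\eta$ for some $t$ and some
rational unit vector $\pi$. Keep $\phi$ if its distance from the span of
the vectors kept so far exceeds $\gamma$.

Rational unit vectors are dense in the sphere, and by convexity the best
fidelity for a fixed $s$ is attained by a pure program. So every $\psi$
with $KQ(\psi)=\ell$ is a limit of enumerated vectors. Hence it is
within $\gamma$ of the final span.

Suppose $\phi_1,\ldots,\phi_M$ are kept, with programs
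$\pi_1,\ldots,\pi_M$. Their Gram matrix has determinant at least
$\gamma^{2M}$ and norm at most $M$, so its least eigenvalue is at least
$\lambda$. By Stinespring's theorem there is a contraction $C$ such that
$\Psi(\pi\pi^\dagger)$ is a partial trace of $C\pi\pi^\dagger
C^\dagger$. Let $e_j$ be $(\phi_j^\dagger\otimes I)C\pi_j$ normalized.
Then
\[
 \|C\pi_j-\phi_j\otimes e_j\|^2\le2-2\sqrt{1-\eta}\le2\eta .
\]
Since $M>2^\ell$, there is a relation $\sum_jc_j\pi_j=0$ with
$\sum_j|c_j|^2=1$. It follows that
\[
 \Bigl\|\sum_jc_j\,\phi_j\otimes e_j\Bigr\|^2\le2\eta M=\lambda/2 .
\]
Expanding the $e_j$ in an orthonormal basis, with coordinates $e_j(a)$,
the left-hand side equals
\[
 \sum_a\Bigl\|\sum_jc_je_j(a)\phi_j\Bigr\|^2
 \ge\lambda\sum_{a,j}|c_je_j(a)|^2=\lambda ,
\]
a contradiction.
\end{IEEEproof}

We shall also use Tarski's theorem \cite{BPR}: first-order sentences
over the reals with algebraic coefficients are decidable, and a point
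with algebraic coordinates can be computed in every nonempty set defined
by such a formula.

\subsection{Direct Sum}

\begin{theorem}[Direct Sum]\label{theo.sum}
Let $x_1,\ldots,x_m$ be pure states, and let
$k=KQ(x_1\otimes\cdots\otimes x_m)+1$. The tuple has separate
descriptions of error at most $\epsilon$ of both of the following kinds.

{\rm(a)} At most $8k$ qubits and $O(m(k+\log m)\log(m/\epsilon))$ bits.

{\rm(b)} At most $2k(1+\lceil\log m\rceil)$ qubits and
$O(k\log m\log(m/\epsilon))$ bits.

The implied constants depend only on the reference machines.
\end{theorem}

\begin{IEEEproof}
Fix $n,m,k,\epsilon$ and one of the two cases. Call a family of tuples
of subspaces {\em admissible} if it obeys the bounds on cardinality and
dimensions that Theorem~\ref{theo.cover} gives for error $\epsilon/2$.
For $\gamma>0$ consider the following statement.
\begin{quote}
$(*)$ For every subspace $W$ of dimension at most $2^{k-1}$ there is an
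admissible family that serves, with error at most $\epsilon$, every
product unit vector within distance $\gamma$ of $W$.
\end{quote}
It holds for some $\gamma$. Otherwise, take a counterexample $W_j$ for
each $\gamma=1/j$, and pass to a subsequence that converges to a
subspace $W$. By Theorem~\ref{theo.cover}, some admissible family serves
all product unit vectors in $W$ with error at most $\epsilon/2$. (If
there are none, take the empty family.) For each $j$ there is a product
unit vector within $1/j$ of $W_j$ that has error above $\epsilon$ for
every tuple of this family. A limit point of these vectors is a product
unit vector in $W$ with error at least $\epsilon$ for every tuple, which
is impossible.

For rational $\gamma$, statement $(*)$ is a first-order sentence over
the reals. So an algorithm can find a $\gamma<1$ for which it holds.

The description consists of $k$, $\log(1/\epsilon)$, the case, the
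number of vectors enumerated in Lemma~\ref{lem.span} for $\ell=k-1$ and
this $\gamma$, and an index. The decoder finds $\gamma$, waits for that
many vectors, and lets $W$ be their span. It computes a family as in
$(*)$, with algebraic orthonormal bases, and prints the tuple with the
given index. Our product is within $\gamma$ of $W$, so some index gives
error at most $\epsilon$.

The description has at most $2r$ qubits. Its length is
\[
 Jb+2r\log(m+1)+O(k+\log(1/\epsilon)),
\]
where $J=\lceil2\log(2m/\epsilon)\rceil$. Substitute the values of $b$
and $r$ from Theorem~\ref{theo.dom}.
\end{IEEEproof}

\subsection{Multiple Copies}

\begin{theorem}[Multiples]\label{theo.mult}
Let $x$ be a pure state and let $k=KQ(x^{\otimes m})+1$. For all
integers $L\ge2$ and $d\ge1$ with $L^d\le m$, the state $x$ has a
separate description of error at most $\epsilon$ with
$O(dLk\log(1/\epsilon))$ bits and at most $2(d+1)k/L^d$ qubits.
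\end{theorem}

\begin{IEEEproof}
Repeat the last proof with case (c) of Theorem~\ref{theo.cover}, and
with the compact set of $m$th powers of unit vectors in place of the set
of product unit vectors. Add $L$ and $d$ to the description.
\end{IEEEproof}

Take $L=m$ and $d=1$. If every separate description of $x$ within this
error and this bound on the bits has at least $q$ qubits, then
\[
 KQ(x^{\otimes m})\ge mq/4-1 .
\]
At the other end of the trade-off we get a two-sided estimate. Define
the cost of $m$ identical approximate copies of $x$ by
\[
 KQ^{(m)}_\epsilon(x)=
 \min\{KQ(y^{\otimes m}):|\ip{y}{x}|^2\ge1-\epsilon\},
\]
where $y$ ranges over pure states. Let $KS^{(m)}_\epsilon(x)$ be the
minimum of $b+mq$ over the separate descriptions of the single state $x$
with $b$ bits, $q$ qubits, and error at most $\epsilon$. Here the bits
are paid for once, and the qubits once per copy.

\begin{corollary}\label{cor.single}
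For every pure state $x$, every $m\ge2$, and $\epsilon\le\frac18$,
\begin{align*}
 KQ^{(m)}_\epsilon(x)&\lea KS^{(m)}_\epsilon(x),\\
 KS^{(m)}_{4\epsilon}(x)&=
 O\bigl((KQ^{(m)}_\epsilon(x)+1)\log m\log(1/\epsilon)\bigr).
\end{align*}
\end{corollary}

\begin{IEEEproof}
For the first line, let $y$ be the normalized projection of $x$ on the
described subspace $E$, and apply (Q2) to $E^{\otimes m}$.

For the second, let $y$ attain the minimum in $KQ^{(m)}_\epsilon(x)$.
Apply Theorem~\ref{theo.mult} to $y$ with $L=2$ and
$d=\lfloor\log m\rfloor$. Then $mq\le4(d+1)k$. The state $x$ is within
distance $\sqrt\epsilon$ of $\ip{y}{x}y$, which is within distance
$\sqrt\epsilon$ of $E$. So the error for $x$ is at most $4\epsilon$.
\end{IEEEproof}

\subsection{Incompressibility}

The factor $d$ in Theorem~\ref{theo.mult} reflects a real saving, the
one due to the symmetric subspace. The next theorem shows how many bits
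are needed to make up for it.

\begin{theorem}[Lower Bound]\label{theo.lower}
For all integers $m,\beta\ge2$ there are pure states $x$, of arbitrarily
large length $n$, with the following property. Put
$k=KQ(x^{\otimes m})+1$. Every separate description of $x$ with error at
most $\frac12$ and at most $\beta k$ bits has more than
\[
 \frac n2\ \ge\ \frac{k\log m}{92\,m\log\beta}
\]
qubits.
\end{theorem}

\begin{IEEEproof}
Let $N=2^\nu$ be the least power of two with $N\ge2^{40}\beta^2m$. Let
$t$ be large, $n=t\nu$, and $x=u_1\otimes\cdots\otimes u_t$ with unit
vectors $u_i\in\mathbb C^N$. After reordering its factors,
$x^{\otimes m}$ lies in a product of $t$ symmetric subspaces, each of
dimension $\binom{N+m-1}{m}\le(2eN/m)^m$. By (Q2),
\[
 k\le tm\log(2eN/m)+O(\log t)\le46\,tm\log\beta .
\]
This gives the displayed inequality, and also $\beta k\le tN/200$.

Choose the $u_i$ independently and uniformly. Fix a subspace $E$ with
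$\log\dim E\le n/2$, and let ${\cal E}$ be the event
$\|P_Ex\|^2\ge\frac12$. We claim that $\Pr({\cal E})\le e^{-tN/50}$.
There are at most $2^{tN/100}$ self-delimiting programs of length at
most $tN/100$. So the claim and the union bound yield an $x$ that none
of them describes with error at most $\frac12$ and at most $n/2$ qubits.

First consider one random unit vector $u\in\mathbb C^N$, whose law has
relative entropy $\Delta$ (in nats) with respect to the uniform law. Let
$\tau={\bf E}\,uu^\dagger$, and let $P$ project on the eigenvectors of
$\tau$ with eigenvalue above $16/N$. Its rank is $s\le N/16$. Under the
uniform law, the $j$th moment of $u^\dagger Pu$ is
$\prod_{a=0}^{j-1}\frac{s+a}{N+a}$. So the mean of
$\exp(\frac N2u^\dagger Pu)$ under that law is at most $2^s$. The
variational inequality for relative entropy gives
$\frac N2\Tr P\tau\le\Delta+s\ln2$. Thus $\Tr P\tau\le2\Delta/N+0.09$,
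and the von Neumann entropy satisfies
\begin{equation}\label{eq.ent}
 S(\tau)\ge(0.91-2\Delta/N)(\nu-4).
\end{equation}

Now suppose that the claim fails, and condition on ${\cal E}$. Let
$\Delta_i$ and $\tau_i$ belong to the law of $u_i$ given
$u_1,\ldots,u_{i-1}$. By the chain rule for relative entropy,
$\sum_i{\bf E}\Delta_i=-\ln\Pr({\cal E})<tN/50$. Let
$\omega={\bf E}\,xx^\dagger$. Write $S(\omega)$ as the sum of the
conditional entropies of its factors, each given the preceding ones.
Conditional entropy is concave \cite{NC00}, so (\ref{eq.ent}) gives
\[
 S(\omega)\ge\sum_i{\bf E}\,S(\tau_i)\ge0.87\,t(\nu-4).
\]
On the other hand $\Tr P_E\omega\ge\frac12$, and measuring $P_E$ does
not decrease entropy. Hence $S(\omega)\le1+0.75\,t\nu$. As $\nu\ge40$,
these bounds contradict each other.
\end{IEEEproof}

\begin{remark}
Fix $\epsilon$, and let $m=L^d$ with $L\ge d$. The bit budget of
Theorem~\ref{theo.mult} has $\log\beta=O(\log L)$. The lower bound is
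then $\Omega(dk/m)$ qubits, which matches that theorem.

The proof leaves room for the $O(\log m)$ bits that select the smallest
register from a separate description of $(x,\ldots,x)$. So no bound of
$O(k)$ qubits can hold in Theorem~\ref{theo.sum} with only $m^{o(1)}k$
bits.
\end{remark}

\subsection{Bounded Fidelity}

Suppose now that the program need only work for $s=2$. It then gives no
exact linear dependence, and rescaling or an approximation of small
fidelity can magnify its error. The following argument absorbs that
magnification at a quadratic cost.

\begin{theorem}[Bounded Fidelity]\label{theo.bounded}
For every $\epsilon$ there is a constant $c$ such that the following
holds for $m\ge c$. If a program of $k-1$ qubits, run with $s=2$, has an
output of fidelity at least $\frac12$ with
$x_1\otimes\cdots\otimes x_m$, then some $x_i$ has a separate
description of error at most $\epsilon$ with at most $cmk$ bits and at
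most $c(1+k/m)^2$ qubits.
\end{theorem}

\begin{IEEEproof}
Constants in this proof may depend on $\epsilon$. The description starts
with $k$ and the integer $j$ for which $j/4<\Tr\Psi(I)\le(j+1)/4$. This
takes $O(k)$ bits. The decoder finds a $t$ with $\Tr\Psi_t(I)>j/4$, and
a rational matrix $B\ge\Psi_t(I)$ with $\Tr B\le2^k$. By (Q1), the
computations that halt after time $t$ contribute at most $\frac14$ to
any fidelity. Let $V$ be the set of product unit vectors $\psi$ for
which there is an operator $A$ with
\begin{equation}\label{eq.A}
 0\le A\le I,\qquad A\le B,\qquad\|A^{1/2}\psi\|\ge\tfrac12 .
\end{equation}
Our product is in $V$: take for $A$ the output at time $t$.

We construct at most $2^{(k+5)m}$ subspaces, each of dimension
$2^{O((1+k/m)^2)}$, such that every member of $V$ has a factor with
weight at least $1-\epsilon$ in one of them. This property is
first-order in $B$. So the decoder can compute such a family, and an
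index completes the description.

Put $\alpha=\epsilon/4$ and $M=2^{k+4}+1$, and define $\Lambda$ by
\[
 \log\Lambda=\frac{2}{\alpha^2}\Bigl(1+\frac{2\log(8M)}{m}\Bigr)
 =O(1+k/m).
\]
For a finite $Z\subseteq V$, let $C_i$ be the set of sums
$\sum_{z\in Z}c_zz_i$ with $\sum_z|c_z|\le\Lambda$. Call $i$ {\em good}
for a product vector if its $i$th factor is within distance $\alpha$ of
$C_i$, and {\em bad} otherwise.

\begin{claim}\label{claim.list}
There is a $Z$ with $|Z|<M$ for which every member of $V$ has more than
$m/2$ good indices.
\end{claim}

Start with $Z$ empty, and keep adding members of $V$ that have at least
$m/2$ bad indices. Suppose that $\psi^1,\ldots,\psi^M$ are added, with
operators $A_1,\ldots,A_M$ as in (\ref{eq.A}). Let $i$ be bad for
$\psi^j$ at the time it is added. Separating its $i$th factor from the
convex set $C_i$ gives a unit vector $v_i$ with
\[
 |\ip{v_i}{\psi^j_i}|>\alpha,\qquad
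 |\ip{v_i}{\psi^{j'}_i}|\le1/\Lambda\quad(j'<j).
\]
The tests $v_iv_i^\dagger$ act on different factors. Let $\Pi_j$ be the
projection for the event that at least $\alpha^2m/4$ of them succeed. On
a product vector their outcomes are independent. By Chernoff's bound and
the union bound, for large $m$ and $j'<j$,
\begin{align*}
 \|(I-\Pi_j)\psi^j\|^2&\le e^{-\alpha^2m/16}\le1/64,\\
 \|\Pi_j\psi^{j'}\|^2&\le2^m\Lambda^{-\alpha^2m/2}=(8M)^{-2}.
\end{align*}
Put $N_j=(I-\Pi_M)\cdots(I-\Pi_{j+1})\Pi_j$. The sum
$\sum_jN_jN_j^\dagger$ telescopes and is at most $I$. The factors of
$N_j$ are contractions, so the distances by which they move $\psi^j$ at
most add up: $\|N_j\psi^j-\psi^j\|\le\frac18+\frac18$. Hence
\[
 \Tr(BN_jN_j^\dagger)\ge\|A_j^{1/2}N_j\psi^j\|^2\ge1/16 .
\]
Summing over $j$ gives $M\le16\cdot2^k$, which is false. This proves the
claim.

Fix such a $Z$, and put
\[
 \theta=\min\{1,\epsilon m/(16k)\},\qquad
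 D=(8\Lambda/\epsilon)^{2/\theta}.
\]
Then $\log D=O((1+k/m)^2)$. For an operator $F$ on factors $i,\ldots,m$
and a vector $u$ in factor $i$, write
$F[u]=(u^\dagger\otimes I)F(u\otimes I)$.

We build a tree with root $B$ at level $1$. A node at level $i\le m$ is
an operator $F\ge0$ on factors $i,\ldots,m$. Its subspace $E$ is spanned
by the eigenvectors of its marginal on factor $i$ that have eigenvalue
above $(\Tr F)/D$. Thus $\dim E\le D$. With $Q=I-P_E$, the children of
$F$ are the partial trace $\Tr_iF$ and the operators $F[Qz_i]$ for
$z\in Z$. The latter have trace at most $(\Tr F)/D$. Our family consists
of the nonzero subspaces of all nodes. There are at most $2^{(k+5)m}$ of
them.

Suppose that no factor of $y_1\otimes\cdots\otimes y_m\in V$ has weight
$1-\epsilon$ or more in any of these subspaces. Let
$\phi_i=y_i\otimes\cdots\otimes y_m$, and let $g_i$ count the good
indices among $i,\ldots,m$. We show by downward induction on $i$ that
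\begin{equation}\label{eq.ind}
 \|A^{1/2}\phi_i\|\le(\Tr F)^{\theta/2}(1-\epsilon/8)^{g_i}
\end{equation}
for every node $F$ at level $i$ and every $A$ with $0\le A\le I$ and
$A\le F$.

At level $m+1$ the operators are scalars, and
$A\le\min\{1,F\}\le F^\theta$. For the induction step, note that
$\|u\|\le1$ implies $0\le A[u]\le I$ and $A[u]\le F[u]\le\Tr_iF$, and
that
\[
 \|A^{1/2}(u\otimes\phi_{i+1})\|=\|A[u]^{1/2}\phi_{i+1}\| .
\]
If $i$ is bad, use $u=y_i$ and the child $\Tr_iF$. If $i$ is good, write
$y_i=w+\sum_zc_zz_i$ with $\|w\|\le\alpha$ and $\sum_z|c_z|\le\Lambda$.
Then
\[
 y_i=u+\sum_zc_zQz_i,\qquad u=P_Ey_i+Qw,
\]
and $\|u\|\le\sqrt{1-\epsilon}+\alpha\le1-\epsilon/4$. Apply the
induction hypothesis at $\Tr_iF$ to $u$ normalized (if $u\ne0$), and at
$F[Qz_i]$ to $Qz_i$. By the triangle inequality, the left-hand side of
(\ref{eq.ind}) is at most
\[
 \bigl(1-\epsilon/4+\Lambda D^{-\theta/2}\bigr)
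 (\Tr F)^{\theta/2}(1-\epsilon/8)^{g_{i+1}} .
\]
The first factor equals $1-\epsilon/8$, and (\ref{eq.ind}) follows.

At the root, (\ref{eq.A}), (\ref{eq.ind}), and Claim~\ref{claim.list}
give
\[
 \tfrac12\le2^{k\theta/2}e^{-\epsilon m/16}\le e^{-\epsilon m/32},
\]
which is false for $m\ge32/\epsilon$.
\end{IEEEproof}

\begin{remark}
Two questions remain open. Can the square in Theorem~\ref{theo.bounded}
be removed? And can the constant $8$ in Theorem~\ref{theo.sum} be
brought arbitrarily close to $1$, with a number of bits polynomial in
$m$ and $k$? A positive answer to the second would make the quantum part
of the information in pure product states additive.
\end{remark}

\end{document}
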